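\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\title{Manifold Smoothness Determines the Sample Complexity\\ of Efficiently Learning Shallow Neural Networks}
\author{Claude}
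\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the \emph{manifold hypothesis}, a neural network can be learned by covering the data manifold with samples and interpolating. In intrinsic dimension $d$ and volume $V$, accuracy $\epsilon$ then costs about $V\epsilon^{-d}$ samples, although far fewer may determine the network. We find how many samples a polynomial-time algorithm needs when the target is a single hidden layer ReLU network of bounded norm and arbitrary width. The answer depends on the number $s$ of bounded derivatives of the manifold. With noisy labels, for all $d,s\ge2$, it is
\[
V\epsilon^{-2-d/\beta},\qquad \beta=\min\Big\{s,\ \frac{d+3}{2}-\frac{d-1}{2s}\Big\}.
\]
With exact labels and $s\le d/2$ it is $V\epsilon^{-d/s}$, which has the same exponent as reconstructing the manifold itself. Our algorithms attain these bounds up to logarithms, in any ambient dimension and without knowing the manifold. Our lower bounds match them up to an arbitrarily small loss in the exponent. They assume local pseudorandom generators and hold even when the manifold is known. Smoothness of the manifold can therefore remove the curse of intrinsic dimension from the sample complexity, yet a gap between efficient and unrestricted learning persists at every finite smoothness.
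\end{abstract}

\section{Introduction}

Many datasets with a large number of coordinates appear to vary in only a few directions at a time. The \emph{manifold hypothesis} models this by placing the data on a submanifold $\cM\subset\R^n$ of small dimension $d$ \cite{FMN}. It is often used to explain why neural networks can be learned, and how their error decreases with scale \cite{SK}. The usual explanation divides the manifold into small pieces and fits the target separately on each piece.

Kiani, Wang and Weber \cite{KWW} examined this explanation from the side of computational complexity. They asked which assumptions on the curvature and regularity of $\cM$ make neural networks efficiently learnable. They showed that bounded curvature alone does not, by constructing manifolds of exponential volume on which single hidden layer networks are hard to learn. When the volume $V$ is small, they learn the network by interpolation on a net. For a $1$-Lipschitz target this uses about $V\epsilon^{-d}$ samples, which is prohibitive already for moderate $d$. With unlimited computation, about $\epsilon^{-2}$ exact labels suffice for a single hidden layer network of bounded norm, whatever the manifold.

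In manifold estimation, regularity is known to reduce the cost of dimension. A manifold with $s$ bounded derivatives can be reconstructed to accuracy $\epsilon$ from about $\epsilon^{-d/s}$ points, and this is optimal \cite{AL}. It is less clear that such regularity should help in learning a ReLU network, since the target has creases however smooth its domain is.

This leads to our question: \emph{How far can an efficient learner improve on interpolation, and which property of the manifold sets the limit?} We answer it for single hidden layer networks by matching upper and lower bounds. As long as $s\le(d+1)/2$, the best polynomial-time rate from noisy labels is the classical rate for a target with $s$ derivatives, although here the derivatives belong to the manifold. For smoother manifolds a second obstruction takes over, and the exponent approaches the statistical one without reaching it. With exact labels and $s\le d/2$, efficiently learning the network has the same sample exponent as reconstructing the manifold. The lower bounds use the cryptographic assumption of \cite{KWW}, but they already apply to connected manifolds of constant volume and constant reach.

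\section{Background}

\subsection{Basic Notation}

The ambient dimension is $n$ and the sample size is $m\ge2$. We write $\sigma(t)=\max\{t,0\}$, use $\|\cdot\|$ for Euclidean and operator norms, and let $B(p,r)$ be a closed Euclidean ball. For a distribution $\cD$, the $L^2(\cD)$ norm is $\|\cdot\|_\cD$.

We fix integers $d,s\ge2$ and a number $A\ge1$. Unless stated otherwise, positive constants $c,C$ depend only on $d,s,A$, and $x\asymp y$ means $cy\le x\le Cy$. Throughout,
\begin{equation}\label{eq:beta}
\beta=\min\Big\{s,\ \frac{d+3}{2}-\frac{d-1}{2s}\Big\}.
\end{equation}

\subsection{Learning Setting}

The targets are the networks of norm at most one and any finite width:
\[
\cF_n=\Big\{x\mapsto\sum_j c_j\,\sigma(\langle w_j,x\rangle+b_j)\ :\ \sum_j|c_j|\le1,\quad \|w_j\|+|b_j|\le1\Big\}.
\]
The learner receives $m$ independent pairs $(X,Y)$ with $X\sim\cD$. Labels are \emph{exact} if $Y=f^*(X)$ for some $f^*\in\cF_n$. They are \emph{noisy} if $|Y|\le2A$ and $\E[Y\mid X]=f^*(X)$. The \emph{risk} of the output $\hat f$ is $\E\|\hat f-f^*\|_\cD^2$, and accuracy $\epsilon$ means risk at most $\epsilon^2$.

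\begin{definition}[Efficient learner]
A randomized learner is \emph{efficient} if it runs in time polynomial in $n$ and $m$, and its output can be evaluated in such time. The output need not be a network. The polynomial may depend on $d,s,A$. Real numbers are supplied to polynomially many bits.
\end{definition}

\paragraph{Manifold smoothness restrictions.} We use a version of the smoothness classes from manifold estimation \cite{AL}.

\begin{definition}[Regular distribution]\label{def:regular}
Let $V\ge1$. A distribution $\cD$ on $\R^n$ is \emph{$V$-regular} if it is supported on a compact $d$-dimensional submanifold $\cM\subset B(0,A)$ without boundary, and the following hold.
\begin{enumerate}
\item For each $p\in\cM$ there is a $C^s$ map $\Psi_p$ from the ball of radius $1/A$ in $T_p\cM$ to $(T_p\cM)^\perp$ with $\Psi_p(0)=0$, $D\Psi_p(0)=0$ and $\|D^j\Psi_p\|\le A$ for $2\le j\le s$, such that
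\[
\cM\cap B(p,1/A)\ \subset\ \{p+v+\Psi_p(v):\|v\|\le1/A\}\ \subset\ \cM .
\]
\item The density of $\cD$ with respect to volume on $\cM$ lies between $1/(AV)$ and $A/V$.
\end{enumerate}
\end{definition}

Such a manifold has volume $\asymp V$ and need not be connected. Any $p,q\in\cM$ satisfy $\dist(q-p,T_p\cM)\le A\|q-p\|^2$, so its reach is at least $1/(2A)$ by \cite[Theorem 4.18]{Federer}. The case $s=2$ is that of bounded curvature. Our algorithms are given $d,s,A,V$ and no other information about $\cM$.

\paragraph{Pseudorandomness assumption.} For $z\in\{0,1\}^\kappa$ and $S=(i_1,\dots,i_k)$, write $z_S=(z_{i_1},\dots,z_{i_k})$. The following assumption on Goldreich's generator \cite{Goldreich} is the one used in \cite{DV,KWW}.

\begin{assumption}[Local pseudorandom generators]\label{ass:prg}
For every integer $a>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $G$ be a list of $\kappa^a$ independent uniform $k$-tuples of distinct elements of $[\kappa]$. Let $z\in\{0,1\}^\kappa$ and $y\in\{0,1\}^{\kappa^a}$ be uniform. For large $\kappa$, each probabilistic polynomial-time algorithm has advantage at most $1/3$ in distinguishing $(G,(P(z_S))_{S\in G})$ from $(G,y)$.
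\end{assumption}

\subsection{Related works}

Regression on manifolds is usually analyzed through the smoothness of the target \cite{BL,CJLZ,SH}. A ReLU network is in general only Lipschitz, and these results then give risk about $m^{-2/(2+d)}$. For bounded-norm shallow networks, statistical rates without a curse of dimension go back to Barron \cite{Barron} and Bach \cite{Bach}. On a Euclidean ball of dimension $d$, Parhi and Nowak \cite{PN} found the minimax rate $m^{-(d+3)/(2d+3)}$ up to logarithms, and showed that linear estimators cannot beat $m^{-3/(3+d)}$. Exact training is possible in time exponential in the rank of the data matrix \cite{PE}, but data on a curved manifold can have rank $n$. Efficient estimators are also known for convex functions \cite{KP} and for differences of convex functions \cite{SGKS}. Their guarantees do not improve with higher smoothness of the domain.

Hardness of learning small networks is known for Boolean and Gaussian inputs \cite{DV,CGKM,LZZ}, and for manifolds of exponential volume \cite{KWW}. Those results exclude every polynomial sample size. In our setting a polynomial sample size suffices, and the problem is to determine its exponent. Gaps of this kind were exhibited for other learning problems in \cite{DGR,DLS}. Appendix~\ref{app:related} lists the sources of the techniques we use.

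\section{Learnability results}

Table~\ref{tab:rates} summarizes the results as sample complexities. For example, take $d=20$ and exact labels. Interpolation uses $\epsilon^{-20}$ samples per unit volume. The best efficient learner uses $\epsilon^{-10}$ under a curvature bound, $\epsilon^{-4}$ when $s=5$, and $\epsilon^{-2}$ when $s=10$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Exact labels, $s\le d/2$ & Noisy labels, all $s\ge2$\\
\midrule
Interpolation or local averaging & $V\epsilon^{-d}$ & $V\epsilon^{-2-d}$\\
Optimal in polynomial time (Theorems \ref{thm:upper} and \ref{thm:lower}) & $V\epsilon^{-d/s}$ & $V\epsilon^{-2-d/\beta}$\\
Sufficient with unlimited time (Proposition \ref{prop:stat}) & $\epsilon^{-2}$ & $nV\epsilon^{-2-2d/(d+3)}$\\
\bottomrule
\end{tabular}
\caption{Samples for accuracy $\epsilon$, omitting logarithms. Optimality is conditional on Assumption~\ref{ass:prg} and holds up to an arbitrarily small loss in the exponent.}
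\label{tab:rates}
\end{table}

\subsection{Learning with fewer samples than a net}

\begin{theorem}\label{thm:upper}
There are efficient learners with the following guarantees, for every $n$, every $1\le V\le m$, every $V$-regular distribution on $\R^n$ and every $f^*\in\cF_n$.
\begin{enumerate}
\item[(a)] With noisy labels, the risk is at most $C\,(V/m)^{2\beta/(2\beta+d)}\log^4m$.
\item[(b)] With exact labels, the risk is at most $C\,(V/m)^{\min\{2s/d,\,1\}}\log^6m$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A rough estimate of a tangent plane gives coordinates on a patch of constant size. In these coordinates a neuron has the form $\sigma\circ g$, where $g$ has $s$ bounded derivatives. There are too many such $g$ to enumerate. On one dyadic cube, however, $g$ is close to a polynomial with a constant number of coefficients, and these polynomials can be enumerated. Telescoping over scales expresses the neuron through functions $1_Q(\sigma\circ p-\sigma\circ p')$, where $Q$ is a cube and $p,p'$ are nearby polynomials.

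We let the learner choose these functions independently on different cubes. Part (b) is then a linear program, and part (a) is greedy regression over a dictionary of polynomial size. For the sharp exponent in (a), we use that each dictionary element is a polynomial away from its creases, and count the cubes that a crease of given steepness can meet. Complete proofs are in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Hard regime with bounded volume}

Treating the cubes independently discards the fact that a neuron is determined by only $n+1$ numbers. The next theorem shows that no efficient learner can turn this fact into a better exponent.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:prg} holds and $A\ge A_0(d,s)$. Fix $\gamma>0$ and a rational $\nu\in[0,1)$, and put $V=\lceil m^\nu\rceil$. For every efficient learner and infinitely many $m$, there are $n\le m^\gamma$, a $V$-regular distribution on $\R^n$ and a target $f^*\in\cF_n$ on which the risk is at least
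\begin{enumerate}
\item[(a)] $m^{-\gamma}(V/m)^{2\beta/(2\beta+d)}$, in the case of noisy labels with values $\pm2A$;
\item[(b)] $m^{-\gamma}(V/m)^{2s/d}$, in the case of exact labels.
\end{enumerate}
This remains true if the learner is given a description of the manifold and the distribution. The manifold is connected when $\nu=0$. In (b), the width of the target is bounded independently of $m$.
\end{theorem}

\begin{proof}[Proof sketch]
We divide a flat part of a manifold into cells of side $r$. Each cell is bent by a bump of height $h\asymp r^s$, which the smoothness bound permits. The normal direction of the bump encodes a tuple $S$ of the generator. Next we construct a constant-width network that equals $P(z_S)$ times a finite difference of $\sigma$ on every cell. It depends on the seed $z$ only through the output bits of the generator.

If the neurons of this network are nearly tangent to the manifold, it produces one bump per cell with a pseudorandom coefficient. This gives the first term in \eqref{eq:beta}. If they cross the manifold, it produces a thin oscillating ridge, which breaks into about $r^{-(d-1)}$ pieces with pseudorandom coefficients. Summing many nearly orthogonal ridges gives the second term. In both cases a learner with smaller risk would recover a typical coefficient from data that carry almost no information about a truly random one. Complete proofs are in Appendix~\ref{app:lower}.
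\end{proof}

\begin{remark}
Since $\gamma$ is arbitrary and $n\le m^\gamma$, the exponents cannot be improved even at the price of a factor polynomial in $n$. Varying $\nu$ shows that the dependence on the volume is also sharp.
\end{remark}

The obstruction is computational, as the following bound shows.

\begin{proposition}\label{prop:stat}
In the setting of Theorem~\ref{thm:upper}, a learner with unlimited time achieves risk $C(nV\log m/m)^{(d+3)/(2d+3)}$ with noisy labels, and risk $C\log^3m/m$ with exact labels.
\end{proposition}

The first exponent corresponds to replacing $\beta$ by $(d+3)/2$. By \eqref{eq:beta}, $\beta$ is strictly smaller for every finite $s$ and tends to this value as $s\to\infty$. With noisy labels there is thus a polynomial gap at every finite smoothness. With exact labels there is one whenever $s<d/2$.

\section{Discussion}

We have determined the sample exponent of efficient learning for shallow networks on regular manifolds with noisy labels. Volume enters linearly, while dimension and smoothness together set the power of $1/\epsilon$. A curvature bound already improves on interpolation, and $d/2$ derivatives bring the sample complexity down to about $V\epsilon^{-4}$, or $V\epsilon^{-2}$ with exact labels. The hard manifolds show that deviations from flatness as small as $r^s$ on cells of side $r$ can hide a hard problem.

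Several questions remain. With exact labels and $s>d/2$, our two bounds do not match. The degree of our running time grows quickly with $d$ and $s$, since the algorithms enumerate local polynomials, and we do not know whether gradient training attains the same rates. Finally, the lower bounds concern the worst manifold in the class, with growing ambient dimension. Some such restriction is necessary, because the first learner in Proposition~\ref{prop:stat} is efficient when $n$ is fixed. It would be useful to know how much higher-order smoothness real data manifolds have.

\appendix

\section{Extended Related Works}\label{app:related}

\paragraph{Multiscale estimation.} Dictionaries of dyadic cubes cut by polynomial surfaces appear as wedgelets \cite{Donoho} and surflets \cite{CWBB}, where they approximate functions with a smooth edge. Our targets are convex combinations of arbitrarily many creases, which may be degenerate. Gaillard and Gerchinovitz \cite{GG} made chaining algorithmic for H\"older classes by treating increments on different cells separately. Our greedy estimator is that of Barron, Cohen, Dahmen and DeVore \cite{BCDD}, run modulo a linear space.

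\paragraph{Lower bound constructions.} Perturbing a manifold by bumps of height $r^s$ is standard in manifold estimation \cite{AL}. The encoding of a tuple by one-hot vectors, which makes seed bits linear in the input, is taken from Daniely and Vardi \cite{DV}. Chen, Gollakota, Klivans and Meka \cite{CGKM} use an inclusion--exclusion formula to simulate exact labels of two hidden layer networks, and Lemma~\ref{lem:gadget} serves a similar purpose for one hidden layer. Nearly orthogonal ridge functions with vanishing moments underlie the entropy lower bounds of Siegel and Xu \cite{SX}. Our final reduction is a computational form of Assouad's method.

\section{Deferred Proofs: Upper Bounds}\label{app:upper}

\subsection{Auxiliary statements}

Let $\|\cdot\|_m$ be the empirical $L^2$ norm of a sample of size $m$. We use three published results.

\begin{fact}[{\cite[Theorem 2.3]{BCDD}}]\label{fact:oga}
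Given a vector $y$ and finitely many unit vectors $\psi$ in a Hilbert space, the orthogonal greedy algorithm repeatedly selects the $\psi$ most correlated with the residual and projects $y$ onto the span of the selected vectors. After $K$ steps, the squared norm of the residual is at most $\|y-\sum c_\psi\psi\|^2+4(\sum|c_\psi|)^2/K$, for any coefficients $c_\psi$.
\end{fact}

\begin{fact}[{\cite[Theorem 11.4, with the covering bounds of Theorems 9.4 and 9.5]{GKKW}}]\label{fact:dev}
Suppose $|Y|\le2A$ and $f^*(X)=\E[Y\mid X]$. Let $\hat f$ be obtained by clipping to $[-2A,2A]$ a data-dependent element of a union of $M$ fixed linear spaces of dimension at most $K$. Then
\[
\E\|\hat f-f^*\|_\cD^2\le2\,\E\big[\|Y-\hat f\|_m^2-\|Y-f^*\|_m^2\big]+C\,\frac{K\log m+\log M}{m}.
\]
\end{fact}

\begin{fact}[{\cite[Theorem 1]{SST}}, for squared loss]\label{fact:sst}
Suppose $f^*$ and all functions in $\cH$ are bounded by a constant. Let
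\[
R_m(\cH)=\sup_{x_1,\dots,x_m}\E\sup_{f\in\cH}\Big|\frac1m\sum_i\varepsilon_if(x_i)\Big|,
\]
where the $\varepsilon_i$ are independent uniform signs. With probability at least $1-1/m$, every $f\in\cH$ satisfies
\[
\|f-f^*\|_\cD^2\le2\|f-f^*\|_m^2+CR_m(\cH)^2\log^3m+C\log m/m .
\]
\end{fact}

\begin{lemma}[Greedy regression modulo a subspace]\label{lem:greedy}
Let $\cS$ be a linear space of bounded functions with $\dim\cS\le K$, and let $\cG$ be a finite set of bounded functions. Suppose $|Y|\le2A$ and $f^*(X)=\E[Y\mid X]$. From the sample values of $\cG$ and of a basis of $\cS$, one can compute in time polynomial in $m,K,|\cG|$ an estimator such that, for every $F=\sum_{\phi\in\cG}c_\phi\phi$,
\[
\E\|\hat f-f^*\|_\cD^2\le2\|F-f^*\|_\cD^2+\frac{8\Lambda^2}{K}+\frac{CK\log(m|\cG|)}{m},
\qquad \Lambda=\sum_\phi|c_\phi|\dist_{L^2(\cD)}(\phi,\cS).
\]
\end{lemma}

\begin{proof}
In the empirical Hilbert space, let $\Pi$ project onto the orthogonal complement of $\cS$. Run $K$ greedy steps on $\Pi Y$, using the normalized nonzero vectors $\Pi\phi$. The final residual is that of the least squares fit over the span of $\cS$ and the selected functions. Let $\hat f$ be this fit, clipped to $[-2A,2A]$. Clipping cannot increase the empirical loss, so Fact~\ref{fact:oga} gives
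\[
\|Y-\hat f\|_m^2\le\|Y-F\|_m^2+4\Lambda_m^2/K,\qquad \Lambda_m=\sum_\phi|c_\phi|\,\|\Pi\phi\|_m .
\]
For every $v\in\cS$ we have $\E\|\Pi\phi\|_m^2\le\|\phi-v\|_\cD^2$. Minkowski's inequality therefore gives $\E\Lambda_m^2\le\Lambda^2$. Also $\E[\|Y-F\|_m^2-\|Y-f^*\|_m^2]=\|F-f^*\|_\cD^2$. Apply Fact~\ref{fact:dev} with at most $|\cG|^K$ spaces of dimension at most $2K$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree less than $s$ on a cube $Q\subset\R^d$ of side $r$.
\begin{enumerate}
\item[(i)] We have $|p|\ge\frac12\sup_Q|p|$ on a subset of $Q$ of measure at least $cr^d$.
\item[(ii)] If $Q$ is divided into cubes of side $h$, then $p$ changes sign on at most $C(r/h)^{d-1}$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Equivalence of norms and scaling give $\sup_Q\|\nabla p\|\le Cr^{-1}\sup_Q|p|$. Thus (i) holds in a neighborhood of a maximizer of $|p|$.

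Suppose $p$ changes sign on a small cube $I$, and choose $i$ to maximize $M=\sup_I|\partial_ip|>0$. Then $|p|\le dhM$ on $I$. By (i), a constant fraction of $I$ lies in
\[
E_i=\{u\in Q:\ \partial_ip(u)\ne0,\ |p(u)|\le2dh|\partial_ip(u)|\}.
\]
On a line in direction $i$ where $p$ is nonconstant, $p'/p=\sum_\zeta(t-\zeta)^{-1}$, summed over the complex roots. Every point of $E_i$ on this line is therefore within $2dsh$ of a root. Hence $E_i$ has measure at most $Chr^{d-1}$. Summing over $i$ and dividing by $ch^d$ proves (ii).
\end{proof}

\subsection{Coordinates from samples}

\begin{lemma}\label{lem:charts}
Let $\cD$ be $V$-regular. Given $\lfloor m/2\rfloor$ unlabeled samples, a polynomial-time algorithm finds the following with probability at least $1-CVe^{-cm/V}$: a partition of $\cM$ into at most $CV$ patches, each defined by ball constraints, and an affine map $u:U\to[0,1]^d$ on each patch $U$, such that
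\begin{enumerate}
\item[(i)] the image of $\cD|_U$ under $u$ has density at most $C/V$;
\item[(ii)] whenever $\|w\|+|b|\le1$, we have $\langle w,x\rangle+b=g(u(x))$ on $U$ for a function $g$ on $[0,1]^d$ whose derivatives of orders $0,\dots,s$ are bounded by a constant $C_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta>0$ be a sufficiently small constant. By Definition~\ref{def:regular}, a ball of radius $\rho\le1/A$ centered on $\cM$ has probability at least $c\rho^d/V$. So a $\rho$-separated subset of $\cM$ has at most $CV\rho^{-d}$ points. A union bound shows that the sample is an $\eta^2$-net with the stated probability. Assume that it is.

Choose a maximal $\eta/2$-separated subset of the sample. The balls $B(q,\eta)$ around its points cover $\cM$. Assign each point of $\cM$ to the first ball containing it to form the patches.

For a center $q$, search for sample points $x_1,\dots,x_d\in B(q,2\eta)$ such that the matrix with columns $x_i-q$ has smallest singular value at least $\eta/2$. They exist: for an orthonormal basis $v_i$ of $T_q\cM$, take sample points within $\eta^2$ of $q+\eta v_i+\Psi_q(\eta v_i)$. For any tuple that passes the test, each column has normal component at most $2A\eta^2$. Every unit vector in its span is thus within $4A\sqrt d\,\eta$ of $T_q\cM$. Let $\pi:\R^n\to\R^d$ be the orthogonal projection onto this span, written in an orthonormal basis. For small $\eta$, its restriction to $T_q\cM$ has all singular values at least $3/4$.

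Put $\Theta(v)=\pi(v+\Psi_q(v))$ for $\|v\|\le1/(4A)$. On this ball $\|D\Psi_q\|\le1/4$, so $\|\Theta(v)-\Theta(v')\|\ge\|v-v'\|/2$. By the inverse function theorem, $\Theta^{-1}$ is defined on the ball of radius $1/(8A)$, which contains $[-\eta,\eta]^d$, and its derivatives up to order $s$ are bounded by $C$. These bounds do not involve $n$, because $\Theta$ maps between $d$-dimensional spaces and $\|\pi\|\le1$.

The map $\Phi=q+(\mathrm{id}+\Psi_q)\circ\Theta^{-1}$ takes values in $\cM$, has derivatives up to order $s$ bounded by $C$, and satisfies $\Phi(\pi(x-q))=x$ on $\cM\cap B(q,\eta)$. Take $u(x)=\pi(x-q)$ and $g=\langle w,\Phi\rangle+b$, and rescale $[-\eta,\eta]^d$ to $[0,1]^d$. This gives (ii). Since $\Phi$ is Lipschitz, it increases $d$-dimensional volume by at most a constant factor, which gives (i).
\end{proof}

\subsection{Decomposing a neuron across scales}

Fix a function $g$ as in Lemma~\ref{lem:charts}(ii) and a dyadic number $h\le1$. Consider all dyadic cubes $Q\subset[0,1]^d$ with side $r\in[h,1]$, with boundaries assigned so that each scale forms a partition. Let $\cS_0$ be the space of functions that are polynomials of degree less than $s$ on each cube of side $h$.

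Let $p_Q$ be the Taylor polynomial of $g$ of degree $s-1$ at the center of $Q$, with its coefficients in the standard monomial basis rounded to multiples of $h^s$. These coefficients are bounded by $C$. Hence $p_Q$ belongs to a set $\mathcal P$ of at most $(2/h)^C$ polynomials, which contains zero and does not depend on $g$. Let $p'_Q$ be the polynomial assigned to the parent of $Q$, or zero if $Q=[0,1]^d$. By Taylor's theorem, both $p=p_Q$ and $p=p'_Q$ satisfy
\begin{equation}\label{eq:taylor}
|g-p|\le C_2r^s,\qquad \|\nabla g-\nabla p\|\le C_2r^{s-1}\qquad\text{on }Q .
\end{equation}
Define $\phi_Q=1_Q(\sigma\circ p_Q-\sigma\circ p'_Q)$. The sum over scales telescopes, so
\begin{equation}\label{eq:telescope}
\Big\|\sigma\circ g-\sum_Q\phi_Q\Big\|_\infty\le C_2h^s .
\end{equation}
Call $Q$ \emph{active} if $\inf_Q|g|\le C_2r^s$, and put $a_Q=r^{s-1}+\sup_Q\|\nabla g\|$. If $g$ is very small, every cube can be active. The next lemma shows that active cubes become rarer as the gradient grows.

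\begin{lemma}\label{lem:count}
For every $a>0$, at most $Cr^{1-d}a^{-1/(s-1)}$ active cubes of side $r$ have $a\le a_Q<2a$.
\end{lemma}

\begin{proof}
We first show that, for $0<b\le C$ and $t>0$,
\begin{equation}\label{eq:sublevel}
\big|\{u\in[0,1]^d:\ |g(u)|\le t,\ |\partial_ig(u)|\ge b\}\big|\le C\,t\,b^{-1-1/(s-1)} .
\end{equation}
Fix a line in direction $i$. Divide it into at most $Cb^{-1/(s-1)}$ intervals, on each of which $\partial_ig$ is within $b/4$ of a Taylor polynomial $q$ of degree $s-2$. Within one interval, the set $\{|q|\ge3b/4\}$ has at most $2s$ components and contains $\{|\partial_ig|\ge b\}$. On each component $g$ is monotone with slope at least $b/2$ in absolute value, so $|g|\le t$ on a set of length at most $4t/b$. Summing and integrating over lines proves \eqref{eq:sublevel}.

We may assume $a\le C$, since otherwise there are no cubes to count. Let $C_3$ be a large constant. If $a\le C_3r^{s-1}$, the claim follows from the total count $r^{-d}$. Otherwise, consider a cube $Q$ being counted. Activity and the gradient bound give $|g|\le Car$ on $Q$. By \eqref{eq:taylor}, $\sup_Q\|\nabla p_Q\|\ge a/2$, so $\sup_Q|\partial_ip_Q|\ge a/(2\sqrt d)$ for some $i$. Lemma~\ref{lem:poly}(i) and \eqref{eq:taylor} now give $|\partial_ig|\ge a/(8\sqrt d)$ on a subset of $Q$ of measure at least $cr^d$. By \eqref{eq:sublevel} with $t=Car$ and $b=a/(8\sqrt d)$, these disjoint subsets have total measure at most $Cra^{-1/(s-1)}$.
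\end{proof}

\begin{lemma}\label{lem:sum}
With distances taken in $L^2([0,1]^d)$,
\[
\sum_Q\dist(\phi_Q,\cS_0)\le Ch^{\beta-d/2}\log^2(2/h),
\qquad
\dist(\sigma\circ g,\cS_0)\le Ch^{3/2}.
\]
\end{lemma}

\begin{proof}
If $Q$ is inactive, neither $p_Q$ nor $p'_Q$ vanishes on $Q$, so $\phi_Q\in\cS_0$. If $Q$ is active, Lemma~\ref{lem:poly}(ii) shows that $\phi_Q$ is a polynomial on all but $C(r/h)^{d-1}$ cubes of side $h$. On each exceptional cube, \eqref{eq:taylor} bounds its magnitude by $Cr^s$ and its oscillation by $Cha_Q$. Therefore
\[
\dist(\phi_Q,\cS_0)\le Ch^{1/2}r^{(d-1)/2}\min\{r^s,ha_Q\}.
\]
Group the active cubes by their side $r$ and by the dyadic $a\in[r^{s-1},C]$ with $a\le a_Q<2a$. There are at most $C\log^2(2/h)$ groups. By Lemma~\ref{lem:count}, one group contributes at most a constant times
\[
\Gamma=h^{1/2}r^{-(d-1)/2}a^{-1/(s-1)}\min\{r^s,ha\}.
\]
If $r\ge h^{1/s}$, bound the minimum by $ha$. Since $s\ge2$ and $a\le C$, this gives $\Gamma\le Ch^{3/2-(d-1)/(2s)}$.

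If $h\le r\le h^{1/s}$, bound the minimum by $(r^s)^{1-1/(s-1)}(ha)^{1/(s-1)}$. Then
\[
\Gamma\le h^{1/2+1/(s-1)}\,r^{\,s-s/(s-1)-(d-1)/2}.
\]
The right side is monotone in $r$. It equals $h^{s-d/2}$ at $r=h$, and $h^{3/2-(d-1)/(2s)}$ at $r=h^{1/s}$. By \eqref{eq:beta}, the larger of these is $h^{\beta-d/2}$. This proves the first bound.

For the second, use only cubes of side $h$. On an inactive cube, $\sigma\circ g$ equals $g$ or zero, and is within $Ch^s$ of a polynomial of degree less than $s$. On an active cube it is within $Cha_Q$ of a constant. By Lemma~\ref{lem:count}, the squared distance is at most
\[
Ch^{2s}+C\sum_{a\le C\text{ dyadic}}h^{1-d}a^{-1/(s-1)}\cdot h^d(ha)^2\le Ch^3.\qedhere
\]
\end{proof}

\subsection{The learners}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $m\ge CV\log m$ with $C$ large, since otherwise the zero function satisfies both bounds. Apply Lemma~\ref{lem:charts} to half of the sample. It fails with probability at most $1/m$. Our outputs are always bounded, so failure contributes at most $C/m$ to the risk. Condition on its success and use the other half of the sample below.

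For a patch $U$ and a dyadic cube $Q$ with center $u_Q$ and side $r\ge h$, let $\cG_{U,Q}$ consist of the functions
\[
x\mapsto1_U(x)\,1_Q(u(x))\,\big[\sigma(p(u(x)))-\sigma(p'(u(x)))\big],\qquad p,p'\in\mathcal P,
\]
for which all coefficients of $v\mapsto(p-p')(u_Q+rv)$ are at most $C_4r^s$ in absolute value. These functions are bounded by $Cr^s$. By \eqref{eq:taylor} and equivalence of norms, the pair $(p_Q,p'_Q)$ qualifies when $C_4$ is large. The union $\cG$ of these sets has size at most $CV(2/h)^C$, which is polynomial in $m$ for our choices of $h$.

Let $\cH$ be the set of sums
\[
\sum_{U,Q}\ \sum_{\phi\in\cG_{U,Q}}c_\phi\phi
\qquad\text{with}\qquad
\sum_{\phi\in\cG_{U,Q}}|c_\phi|\le1\ \text{ for every }(U,Q).
\]
Its elements are bounded by $C\sum_rr^s\le C$. Apply \eqref{eq:telescope} to every neuron of $f^*$ on every patch, and sum with the output weights. This yields $F\in\cH$ with $|F-f^*|\le Ch^s$ on $\cM$.

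(a) Take $h\asymp(V/m)^{1/(2\beta+d)}$. Let $\cS$ be spanned by the functions $1_U\cdot(v\circ u)$ with $v\in\cS_0$, and choose $K\asymp Vh^{-d}$ with $K\ge\dim\cS$. By Lemma~\ref{lem:charts}(i), passing from $L^2([0,1]^d)$ to $L^2(\cD|_U)$ multiplies norms by at most $CV^{-1/2}$. There are at most $CV$ patches, and the output weights have absolute sum at most one. Lemma~\ref{lem:sum} thus gives
\[
\Lambda\le CV^{1/2}h^{\beta-d/2}\log^2m
\]
for the expansion of $F$. The estimator of Lemma~\ref{lem:greedy} has risk at most
\[
C\Big(h^{2s}+h^{2\beta}\log^4m+\frac{Vh^{-d}\log m}{m}\Big)\le C\,(V/m)^{2\beta/(2\beta+d)}\log^4m .
\]

(b) Take $h\asymp(V/m)^{1/d}$. By linear programming, find $\hat f\in\cH$ minimizing the largest absolute error on the sample. Since $F$ is feasible, this error is at most $Ch^s$.

Given any $m$ points, let $m_{U,Q}$ be the number that lie in $U$ and have coordinates in $Q$. The supremum defining $R_m(\cH)$ splits over the pairs $(U,Q)$. The maximal inequality for finitely many Rademacher sums, followed by Cauchy--Schwarz at each scale, gives
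\[
R_m(\cH)\le\sum_{U,Q}\frac{Cr^s\sqrt{m_{U,Q}\log m}}{m}
\le C\sqrt{\frac{V\log m}{m}}\sum_{r\ge h}r^{s-d/2}
\le C\,(V/m)^{\min\{s/d,\,1/2\}}\log^{3/2}m .
\]
Fact~\ref{fact:sst} completes the proof.
\end{proof}

\begin{remark}[Precision]
The approximation estimates above are uniform bounds on cubes of side $h$, combined with the bound $Ch^d/V$ on the probability of each such cube. They remain valid if $u(x)$ is computed with error at most $h^s$. Rounding the labels to accuracy $1/m$ changes the regression function by at most $1/m$. Both algorithms can therefore be run with rational numbers of polynomial length.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
For noisy labels we may assume $nV\log m\le cm$. Take $h\asymp(nV\log m/m)^{1/(2d+3)}$, and define $\cS$ and $K$ as in part (a) above. Let $\cG$ now consist of the neurons whose parameters lie in a $1/m$-net of $\{\|w\|+|b|\le1\}$, so that $\log|\cG|\le Cn\log m$. Some $F=\sum c_\phi\phi$ with $\sum|c_\phi|\le1$ is within $C/m$ of $f^*$ on $\cM$. Squaring the second bound of Lemma~\ref{lem:sum} and summing over patches gives $\dist_{L^2(\cD)}(\phi,\cS)\le Ch^{3/2}$ for every $\phi\in\cG$. Lemma~\ref{lem:greedy} then bounds the risk by $C(h^{d+3}+nVh^{-d}\log m/m)$, as claimed.

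For exact labels, contraction of Rademacher averages gives $R_m(\cF_n)\le C/\sqrt m$ on $B(0,A)$. Apply Fact~\ref{fact:sst} to any interpolating element of $\cF_n$.
\end{proof}

\section{Deferred Proofs: Lower Bounds}\label{app:lower}

Fix an integer $a\ge1$ with $a\gamma>2+2s/d$. Take $k$ and $P$ from Assumption~\ref{ass:prg} for output length $\kappa^{a+2}$. By appending indices that $P$ ignores, we may assume $k\ge d+2$. Put $m=\kappa^a$ and $V=\lceil m^\nu\rceil$, and let $\kappa\to\infty$. In this appendix, constants may also depend on $k$, with the exception of $A_0$.

\subsection{A manifold that encodes the generator}

Let
\[
\cM_0=\Big\{x\in\R^{d+1}:\ \sum_{i=1}^{d+1}\sigma(|x_i|-1)^{s+1}=1\Big\}.
\]
This is a connected $C^s$ hypersurface bounding a convex body, and it contains the flat cube $[0,1]^d\times\{2\}$. We write $u\in[0,1]^d$ for coordinates on that cube. Let $\cD_0$ be the radial projection onto $\cM_0$ of the uniform distribution on the sphere. It has a continuous positive density and can be sampled efficiently.

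Choose points $q_1,\dots,q_V$ at mutual distance at least $1/2$ in a unit ball of dimension $O(\log2V)$. A greedily constructed binary code of relative distance $1/4$, scaled into the unit ball, provides them in time polynomial in $V$. Take $V$ copies of $\cM_0$. Divide the flat cube of each copy into \emph{cells} of side $r$, where $1/r$ is an integer to be chosen. Assign a separate tuple $S_Q=(i_1,\dots,i_k)$ from the list $G$ to each of the $Vr^{-d}$ cells $Q$.

Fix a piecewise polynomial $C^s$ function $\chi:\R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. Put $h=c_0r^s$. On a cell $Q$ of copy $j$, with center $u_Q$, define
\[
\lambda=h\,\chi\Big(\frac{u-u_Q}{r}\Big),\qquad H_j=\lambda\cdot(e_{i_1},\dots,e_{i_k})\in(\R^\kappa)^k,
\]
where the $e_i$ are standard basis vectors. Set $\lambda=0$ and $H_j=0$ outside the cells. The hard manifold is
\[
\cM_G=\{(x,q_j,H_j(x)):\ x\in\cM_0,\ j\in[V]\}.
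\]
Let $\cD$ be the law of this point when $x\sim\cD_0$ and $j$ is uniform. The ambient dimension is $n=O(\kappa)$, which is at most $m^\gamma$ for large $\kappa$.

\begin{lemma}\label{lem:regular}
If $c_0=c_0(d,s,k)$ is small enough, then $\cD$ is $V$-regular for every $G$ and every $A\ge A_0(d,s)$.
\end{lemma}

\begin{proof}
For $0\le l\le s$ we have $\|D^lH_j\|\le C(d,s)\sqrt k\,c_0r^{s-l}\le1$. Thus the embedding $\iota(x)=(x,q_j,H_j(x))$ does not decrease distances, and its derivatives up to order $s$ are bounded in terms of $d,s$ alone.

Compose $\iota$ with the graph parametrization of $\cM_0$ at $x$, and project onto the tangent space at $\iota(x)$. The result is a map between $d$-dimensional spaces with bounded derivatives up to order $s$. Its differential at the origin has all singular values at least one. The inverse function theorem gives the graph map $\Psi_{\iota(x)}$, with radius and derivative bounds depending only on $d,s$.

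For $A>2$, a point of $\cM_G$ within $1/A$ of $\iota(x)$ lies on the same copy and comes from a point within $1/A$ of $x$. For large $A$ it therefore lies on this graph. Finally, the Jacobian of $\iota$ is bounded above and below in terms of $d,s$, which gives the density bounds.
\end{proof}

\subsection{Networks with pseudorandom coefficients}

Let $T_v$ be the shift operator, $T_v\psi(t)=\psi(t+v)$, and put $W=(T_1-I)^k\sigma$. The function $(T_1-I)^2\sigma$ is a tent supported on $[-2,0]$. Hence $W$ is bounded and supported on $[-k,0]$. Moving the remaining $k-2\ge d$ differences onto a polynomial shows that
\begin{equation}\label{eq:moments}
\int W(t)\,t^l\,dt=0\qquad(0\le l<d).
\end{equation}
The identity $\sigma(t)=t+\sigma(-t)$ gives $W(-1)=(-1)^k$. By homogeneity, $(T_\lambda-I)^k\sigma(t)=\lambda W(t/\lambda)$ for $\lambda>0$. We interpret the right side as zero when $\lambda=0$.

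\begin{lemma}\label{lem:gadget}
Let $z\in\{0,1\}^\kappa$, and let $t$ be an affine function on $\R^n$ whose coefficient vector has norm at most $C\sqrt\kappa$. There is a single hidden layer network in $C\sqrt\kappa\,\cF_n$, of width at most $4^k$, that equals
\[
P(z_{S_Q})\,\lambda\,W(t/\lambda)
\]
on every cell $Q$ of $\cM_G$ and vanishes on the rest of $\cM_G$.
\end{lemma}

\begin{proof}
Write $(v_1,\dots,v_k)\in(\R^\kappa)^k$ for the last coordinates of the input. Define linear forms $\ell_0=\langle\mathbf 1,v_1\rangle$ and $\ell_l=\langle z,v_l\rangle$ for $l\in[k]$. Each has norm at most $\sqrt\kappa$. On a cell with tuple $(i_1,\dots,i_k)$, their values are $\ell_0=\lambda$ and $\ell_l=\lambda z_{i_l}$.

At a fixed input, consider the commuting operators
\[
D_{l,1}=T_{\ell_l}-I,\qquad D_{l,0}=T_{\ell_0}-T_{\ell_l}.
\]
On the cell, $D_{l,b}$ equals $T_\lambda-I$ if $z_{i_l}=b$, and equals zero otherwise. Consequently
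\[
\sum_{b\in P^{-1}(1)}\big(D_{1,b_1}\cdots D_{k,b_k}\sigma\big)(t)=P(z_{S_Q})\,(T_\lambda-I)^k\sigma(t).
\]
Outside the cells all the operators vanish. Expanding the left side gives at most $4^k$ terms $\pm\sigma(t+\ell)$, where $\ell$ is a sum of at most $k$ of the linear forms. This expansion does not depend on the cell, and it is the required network.
\end{proof}

Given such affine functions $t_1,\dots,t_J$, put $\mu=c/(J\sqrt\kappa)$ and define functions on $\cM_G$ by
\[
\psi_{j,Q}=\mu\,1_Q\,\lambda W(t_j/\lambda),\qquad f_\xi=\sum_{j,Q}\xi_{j,Q}\,\psi_{j,Q}\qquad(\xi_{j,Q}\in\{0,1\}).
\]
For every $\xi$ we have $|f_\xi|\le C\mu Jh\le1$ when $\kappa$ is large. If $\xi_{j,Q}=P(z^j_{S_Q})$ for seeds $z^1,\dots,z^J$, then Lemma~\ref{lem:gadget} shows that $f_\xi$ is the restriction of a network in $\cF_n$, provided $c$ is small.

\subsection{Two nearly orthogonal families}

Fix a piecewise polynomial $C^d$ function $\omega:\R^d\to[0,1]$ that is supported in $[-1/4,1/4]^d$ and equals one on $[-1/8,1/8]^d$. For functions on $\cM_G$, define
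\[
\langle F,F'\rangle_*=\frac1V\sum_Q\int_QFF'\,\omega\Big(\frac{u-u_Q}{r}\Big)\,du .
\]
Then $\|F\|_*\le C\|F\|_\cD$, and $\lambda=h$ wherever the weight is nonzero. We construct sets $\cI$ of pairs $\alpha=(j,Q)$ and numbers $\cE$ such that, for every $\alpha\in\cI$,
\begin{equation}\label{eq:family}
\|\psi_\alpha\|_*^2\asymp\|\psi_\alpha\|_\cD^2\asymp\cE,
\qquad
\sum_{\alpha'\ne\alpha}|\langle\psi_\alpha,\psi_{\alpha'}\rangle_*|\le\tfrac18\|\psi_\alpha\|_*^2 .
\end{equation}
The sum runs over all pairs $\alpha'$, including those outside $\cI$.

\begin{lemma}\label{lem:families}
For small $r$, there are two explicit choices of $t_1,\dots,t_J$ and $\cI$ that satisfy \eqref{eq:family}:
\begin{enumerate}
\item[(i)] a \emph{tangent} family, with $J=1$, $|\cI|=Vr^{-d}$ and $\cE\asymp r^{2s+d}/(\kappa V)$;
\item[(ii)] a \emph{transversal} family, with $J\le Ch^{-d}$, $|\cI|\asymp Vh^{-d}$ and $\cE\asymp h^{2\beta'+d}/(\kappa V)$, where $\beta'=\frac{d+3}{2}-\frac{d-1}{2s}$.
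\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $t_1=-\ell_0$, and let $\cI$ contain all pairs. Then $\psi_{1,Q}=(-1)^k\mu\lambda1_Q$. These functions have disjoint supports, and both squared norms are $\asymp\mu^2h^2r^d/V$.

(ii) Write $u=(u_1,u')$ with $u'\in\R^{d-1}$. For a large constant $L$, take the functions
\[
t_{\theta,b}=u_1+\langle\theta,u'\rangle-b,\qquad
\theta\in\frac{Lh}{r}\Z^{d-1}\cap[0,1]^{d-1},\qquad b\in kh\Z\cap[0,d].
\]
Since $h/r\to0$ as $r\to0$, their number is $J\asymp r^{d-1}h^{-d}$. Let $\cI$ consist of the pairs with $|t_{\theta,b}(u_Q)|\le r/32$. For each $Q$ and $\theta$ there are $\asymp r/h$ such values of $b$, so $|\cI|\asymp Vh^{-d}$. Put
\[
\cE=\frac{\mu^2h^3r^{d-1}}{V}\asymp\frac{h^{2d+3}r^{-(d-1)}}{\kappa V}\asymp\frac{h^{2\beta'+d}}{\kappa V}.
\]
The constants in the remaining estimates do not depend on $L$.

The function $\psi_\alpha$ is bounded by $C\mu h$ and supported in the slab $-kh\le t_{\theta,b}\le0$ of its cell. Hence $\|\psi_\alpha\|_\cD^2\le C\cE$. Now let $\alpha\in\cI$ and $\|u'-u'_Q\|_\infty\le r/(32d)$. As $u_1$ ranges over the interval where $|u_1-u_{Q,1}|\le r/8$, the weight equals one and $t_{\theta,b}$ covers $[-r/16,r/16]\supset[-kh,0]$. Integrating gives $\|\psi_\alpha\|_*^2\ge c\cE$.

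Functions on different cells are orthogonal. So are functions with equal $\theta$ and different $b$. Consider then the same cell and a direction $\theta'\ne\theta$. Let $\delta=\|\theta'-\theta\|_\infty$, attained at the coefficient of $u_i$. Change variables from $(u_1,u')$ to $(t,u')$, where $t=t_{\theta,b}$. The Jacobian is one, and the inner product becomes
\[
\frac{\mu^2h^2}{V}\int W\Big(\frac th\Big)\,
W\Big(\frac{t+b-b'+\langle\theta'-\theta,u'\rangle}{h}\Big)\,
\omega\Big(\frac{u-u_Q}{r}\Big)\,du'\,dt .
\]
Integrate first in $u_i$, with $t$ and the other variables fixed. The second factor is supported on an interval of length $kh/\delta$, and by \eqref{eq:moments} it is orthogonal to polynomials of degree less than $d$. The $d$-th derivative of the third factor is at most $Cr^{-d}$. Taylor's theorem bounds the integral of these two factors by
\[
C\,\frac h\delta\Big(\frac{h}{\delta r}\Big)^d .
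\]
The weight confines $u_i$ to an interval of length $r/2$, and $\delta r/h\ge1$. So this integral is nonzero for at most $C\delta r/h$ values of $b'$. Integration in $t$ and in the other $d-2$ variables contributes at most $Chr^{d-2}$. The sum over $b'$ of the absolute inner products is therefore at most $C\cE\,(h/(\delta r))^d$. Summing over $\theta'$ gives
\[
\sum_{\alpha'\ne\alpha}|\langle\psi_\alpha,\psi_{\alpha'}\rangle_*|
\le C\cE\sum_{v\in\Z^{d-1}\setminus\{0\}}(L\|v\|_\infty)^{-d}\le CL^{-d}\cE .
\]
Choosing $L$ large proves \eqref{eq:family}.
\end{proof}

For $\alpha\in\cI$, define $Z_\alpha(F)=\langle F,\psi_\alpha\rangle_*/\|\psi_\alpha\|_*^2$. By \eqref{eq:family}, the Gram matrix of $(\psi_\alpha)_{\alpha\in\cI}$ has absolute row sums at most $C\cE$, and hence operator norm at most $C\cE$. It follows that, for every $\xi$ and $F$,
\begin{equation}\label{eq:decode}
|Z_\alpha(f_\xi)-\xi_\alpha|\le\tfrac18,
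\qquad
\sum_{\alpha\in\cI}Z_\alpha(F)^2\le\frac{C\|F\|_\cD^2}{\cE}.
\end{equation}

\subsection{Cryptographic hardness reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose an efficient learner has risk below the stated bound for all large $m$ and all instances with $n\le m^\gamma$. Let $R$ denote that bound. We may clip the output to $[-A,A]$, and we enforce the learner's time limit on every input.

\emph{Parameters.} For (a), use the tangent family with $r\asymp(V/m)^{1/(2\beta+d)}$ if $\beta=s$. Otherwise use the transversal family with $h\asymp(V/m)^{1/(2\beta+d)}$. In both cases Lemma~\ref{lem:families} gives
\begin{equation}\label{eq:params}
m\cE\asymp\kappa^{-1},\qquad |\cI|\,\cE\asymp\kappa^{-1}(V/m)^{2\beta/(2\beta+d)} .
\end{equation}
For (b), use the tangent family with $r\asymp(V/(m\kappa))^{1/d}$. Each cell then has probability at most $C/(m\kappa)$, and
\[
|\cI|\,\cE\asymp\kappa^{-1-2s/d}(V/m)^{2s/d}.
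\]
In all cases $r\to0$, and the number of cells is at most $Cm\kappa\le\kappa^{a+2}$. The choice of $a$ ensures that $R/(|\cI|\cE)\to0$.

\emph{The distinguisher.} On input $(G,y)$, construct $\cM_G$, and let $y_Q$ be the bit associated with the tuple $S_Q$. Then do the following.
\begin{enumerate}
\item Choose $\alpha=(j_0,Q_0)$ uniformly from $\cI$.
\item Set $\xi_{j_0,Q}=y_Q$ for all $Q$. For each $j\ne j_0$, draw an independent uniform seed $z^j$ and set $\xi_{j,Q}=P(z^j_{S_Q})$.
\item Draw $m$ points from $\cD$. In (a), give each a label in $\{-2A,2A\}$ with mean $f_\xi(X)$. In (b), use the label $f_\xi(X)$. Run the learner on this sample, together with the description of $\cM_G$ and $\cD$, to obtain $\hat f$.
\item Estimate $Z_\alpha(\hat f)$ to within $1/8$. Guess $1$ if the estimate exceeds $1/2$, and guess $0$ otherwise. Accept if the guess equals $y_{Q_0}$.
\end{enumerate}
The integrands in step 4 are bounded and $1/\cE$ is polynomial in $\kappa$. Monte Carlo integration with polynomially many points therefore succeeds with probability $1-o(1)$. The whole procedure runs in time polynomial in $\kappa$.

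\emph{Pseudorandom input.} Now all rows of $\xi$ come from independent uniform seeds. Thus $(G,\xi,\hat f)$ is independent of $\alpha$, and the learning instance is admissible by Lemmas~\ref{lem:regular} and~\ref{lem:gadget}. Markov's inequality and \eqref{eq:decode} give
\[
\Pr\big[|Z_\alpha(\hat f-f_\xi)|\ge\tfrac14\big]\le\frac{CR}{|\cI|\,\cE}=o(1).
\]
Outside this event and the failure of the integration, the estimate differs from $\xi_\alpha=y_{Q_0}$ by less than $\frac18+\frac14+\frac18=\frac12$. The acceptance probability is $1-o(1)$.

\emph{Uniform input.} Condition on $G$, on $\alpha$ and on all entries of $\xi$ other than $\xi_\alpha$. This remaining entry is a uniform bit, and it affects the guess only through the labels.

In (a), both label probabilities lie in $[1/4,3/4]$. The Kullback--Leibler divergence between the two possible laws of the sample is therefore at most $Cm\|\psi_\alpha\|_\cD^2$. This is $O(1/\kappa)$ by \eqref{eq:params}, so Pinsker's inequality bounds their total variation distance by $o(1)$. In (b), the two samples can be coupled to coincide unless a point falls in $Q_0$, which has probability $O(1/\kappa)$. In both cases the acceptance probability is $1/2+o(1)$.

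The advantage of the distinguisher tends to $1/2$, which contradicts Assumption~\ref{ass:prg}. Finally, $\cM_G$ is connected when $V=1$, and the targets in (b) have width at most $4^k$.
\end{proof}

\end{document}
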